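# DETERMINISTIC DYNAMIC PROGRAMMING IN NEARLY LINEAR TIME UNDER COMMUTATIVITY AND NONEXPANSIVENESS CONDITIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abstract dynamic programming models tell when the dynamic programming iteration is valid, but the iteration may be very slow to reach its limit. This paper shows that, for finite-state problems with deterministic transitions, the limit can be found in nearly linear time. The generating operators may be nonlinear and are accessed only by evaluation. They are required to commute with minimization and to be nonexpansive. With $m$ state-action pairs and $b$-bit integer returns, a deterministic algorithm finds the exact infinite-horizon cost-to-go using $O(mb)$ evaluations and $mb^2(\log m)^{O(1)}$ other operations. It follows that every finite deterministic monotone contraction model, including discounted problems with action-dependent discount factors, can be solved to accuracy $\varepsilon$ in time nearly linear in $m$. The dependence on $1/\varepsilon$, the size of the costs and the effective horizon is polylogarithmic. A backward-forward version finds, in nearly linear time, high-accuracy solutions of normalized, bounded systems of linear inequalities with two variables each.

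**Key words.** dynamic programming operator models, infinite horizon, nonexpansive mappings, deterministic Markov decision processes, two-variable linear inequalities

**AMS subject classifications.** 90C39, 90C40, 68Q25

## 1. Introduction

The models of Denardo [1], Bertsekas [2], and Verdú and Poor [3] replace the cost structure of a sequential problem by a few conditions on its generating operator. In [3] the decisive condition is that this operator commute with the functional that selects among decisions. Such conditions justify the dynamic programming iteration without making it efficient. Under a discount factor $\gamma$, the number of iterations can be of order $1/(1-\gamma)$, and with $b$-bit returns it can be of order $2^b$. The question considered here is whether conditions of the same abstract kind allow the infinite-horizon problem to be solved at essentially the cost of one iteration.

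Let a deterministic problem have $n$ states and $m$ state-action pairs. Two cases are known to take nearly linear time. One is that of operators which never decrease their argument, where Dijkstra's method applies [4]. The other is that of additive integer costs without negative cycles. It was settled by Bernstein, Nanongkai and Wulff-Nilsen [5], and deterministic algorithms were then given by Haeupler, Jiang and Saranurak [6], Li [7] and Duong [8]. For real additive costs, see [9].

Discounted problems belong to neither class, since going around a cycle can improve the return indefinitely. For a single discount factor, Madani, Thorup and Zwick [10] obtained time $O(mn)$. General affine operators lead to linear inequalities with two variables each, for which the strongly polynomial bounds of [11]–[13] are at least of order $mn$. For lossy generalized flow, whose linear programs are of the same kind, the randomized interior-point method of Jiang, Kapralov, Li and Sidford [14] takes time $m+n^{3/2}$ up to polylogarithmic factors. All of these results concern affine operators.

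We prove that nearly linear time suffices for all operators that commute with minimization and are nonexpansive. No linearity, convexity, smoothness or condition on cycles is assumed. The class contains the finite deterministic case of Denardo's contraction model, and hence recursive objectives of Koopmans' type [15] with contracting aggregators. To our knowledge the bound is new even for additive costs with one discount factor. It depends polynomially on the number of bits of precision, so it is not strongly polynomial. It does not cover stochastic transitions or games.

Section 2 gives the model and the main theorem, and reduces the nonlinear problem to $O(b)$ additive problems truncated at zero. Section 3 solves these to the accuracy required, although they may contain many negative cycles. That section uses the algorithm of [6] as a subroutine, and borrows scaling and low-diameter clustering from [5]–[7], [16]. Section 4 treats discounted and concave problems, and systems of two-variable inequalities. Section 5 gives lower bounds.

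## 2. Abstract infinite-horizon deterministic operator model

**Glossary of notation.**

- $S$: state space, with $n$ elements.
- $A$: set of $m\ge2$ actions, or *arcs*. We write $a=(x,y)$ if $a$ is available at $x$ and leads to $y$. Loops and parallel arcs are allowed. Every state has an action, so $n\le m$.
- $Q=\{0,1,\dots,q\}$: return space, with $b=\lceil\log_2(q+2)\rceil$.
- $H_a:Q\to Q$: generating operator of the arc $a$.
- $H_P=H_{a_1}\circ\cdots\circ H_{a_k}$: operator of the walk $P=(a_1,\dots,a_k)$.
- $T$: dynamic programming operator, $(TJ)(x)=\min_{a=(x,y)}H_a(J(y))$.

An *evaluation* returns $H_a(p)$ for a chosen $a$ and $p$. An *operation* is a step of a random-access machine with words of $O(b+\log m)$ bits. Two conditions are imposed on every arc.

**C1. Commutativity with minimization.** $H_a(\min\{p,p'\})=\min\{H_a(p),H_a(p')\}$.

**C2. Nonexpansiveness.** $H_a(p+k)\le H_a(p)+k$ whenever $0\le p\le p+k\le q$.

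Since $Q$ is totally ordered, C1 says that $H_a$ is nondecreasing. The finite-horizon cost-to-go functions $T^kq$ therefore decrease to a limit

$$
J^*(x)=\lim_{k\to\infty}(T^kq)(x)=\min\{H_P(q):P\text{ is a walk from }x\}. \tag{1}
$$

Call $J$ a *subsolution* if $0\le J\le TJ$. Then $J\le T^kJ\le T^kq$ for all $k$, so $J^*$ is both the greatest subsolution and the greatest fixed point of $T$. An option to stop at cost $g(x)$ is represented by a loop with the constant operator $g(x)$.

The model covers every sup-norm nonexpansive map $T:Q^S\to Q^S$ that commutes with the pointwise minimum. To see this, let $H_{(x,y)}(p)$ be the value at $x$ of $T$ applied to the function that equals $p$ at $y$ and $q$ elsewhere.

**Theorem 2.1.** *Under C1 and C2, a deterministic algorithm computes $J^*$ exactly with $O(mb)$ evaluations and $mb^2(\log m)^{O(1)}$ operations.*

The proof rests on the following special model.

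**Definition.** Given integers $c_a$, a function $u:S\to\mathbb Z_{\ge0}$ is *admissible* if

$$
u(x)\le\max\{0,\;c_a+u(y)\}\qquad\text{for every }a=(x,y). \tag{2}
$$

**Theorem 2.2.** *Let $R\ge1$ and $c_a\ge-R$ be integers of $O(b)$ bits. In $m\log(2R)(\log m)^{O(1)}$ operations one can deterministically compute an admissible $u\le R$ such that*

$$
z\le u+2R\qquad\text{for every admissible }z\le3R. \tag{3}
$$

Theorem 2.2 is proved in §3.

*Proof of Theorem 2.1.* Put $H_a(p)=H_a(q)$ for $p>q$. This preserves C1 and C2. We maintain a subsolution $L$ and an integer $\Delta$ with $0\le J^*-L\le\Delta$, starting from $L=0$ and $\Delta=q$.

Suppose that $\Delta\ge10$, and let $R=\lceil\Delta/4\rceil$. Evaluate each operator once to obtain

$$
c_a=H_a(L(y)+R)-L(x)-R,\qquad a=(x,y). \tag{4}
$$

Since $L$ is a subsolution, C1 gives $c_a\ge-R$. Let $u$ be the function supplied by Theorem 2.2. The point of (4) is that C2 turns one evaluation into a lower bound on $H_a$ at smaller arguments and an upper bound at larger ones.

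First, $u(y)\le R$ and C2 imply

$$
H_a(L(y)+u(y))\ge H_a(L(y)+R)-(R-u(y))=L(x)+c_a+u(y).
$$

By C1 the left side is also at least $L(x)$. Hence, by (2), it is at least $L(x)+u(x)$, and $L+u$ is a subsolution.

Second, let $z=\max\{0,J^*-L-R\}$, so that $z\le3R$. For every $a=(x,y)$,

$$
J^*(x)\le H_a(J^*(y))\le H_a(L(y)+R+z(y))\le L(x)+R+c_a+z(y).
$$

Thus $z$ is admissible, and (3) gives $J^*-(L+u)\le3R$.

We may therefore replace $(L,\Delta)$ by $(L+u,3R)$. As $3R-9\le\frac34(\Delta-9)$, we reach $\Delta\le9$ after $O(b)$ steps.

To finish, start from $U=\min\{q,L+9\}\ge J^*$ and apply the updates $U(x)\leftarrow\min\{U(x),H_a(U(y))\}$. Examine each arc $(x,y)$ once, and again whenever $U(y)$ decreases. Since $U\ge J^*\ge L$ throughout, each value decreases at most nine times. After $O(m)$ evaluations $U$ is a subsolution, and so $U=J^*$. □

## 3. Solution of the truncated additive model

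A cycle of negative weight forces every admissible function to vanish somewhere on it. Locating such cycles one at a time would be too expensive. The slack $2R$ in (3) allows us to set $u=0$ on an entire cluster of nearby states as soon as the cluster is known to contain one.

**3.1. Ordered covers.** We use the following result without proof.

**Fact 3.1** ([6, Theorem 1.1]). *In a directed graph with $n$ vertices, $m$ arcs and integer weights in $[-W,W]$, a deterministic algorithm either finds a negative cycle or computes the distances from a given source, in time $O(m\log^8n\,\log(nW))$.*

Apply this to the reversed graph, with an added source joined to every vertex. For weights $\omega_a$, we obtain either a negative cycle or a function $\pi$ with $\pi(x)\le\omega_a+\pi(y)$ on all arcs. Loops can be checked directly, and among parallel arcs only the lightest matters.

For $X\subseteq S$, let $\operatorname{vol}(X)=\sum_{x\in X}(1+\deg x)$, where $\deg x$ counts both entering and leaving arcs. The next lemma is a form of the path covers of [6] and the padded decompositions of [7]. We include a proof, which follows their overlapping ball-growing method.

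**Lemma 3.2.** *Let a graph on $S$ with at most $m$ arcs have nonnegative arc lengths, and let $D>0$. Put $\nu=\lceil\log_2(3m)\rceil$, $\lambda=2\nu^2$ and $d=D/\lambda$. In $O(m\log^2m)$ operations one can construct a list of sets $C_1,\dots,C_r\subseteq S$ such that:*

*(a) the distance in the whole graph from any state of $C_i$ to any other state of $C_i$ is at most $D$;*

*(b) $\sum_i\operatorname{vol}(C_i)=O(m)$;*

*(c) for every walk $x_0,\dots,x_k$ of length at most $d$, there are indices $i_0\le\cdots\le i_k$ with $x_j\in C_{i_j}$.*

*Proof.* Let $\eta=1/\nu$. For $s\in X\subseteq S$, let $B_i$ be the set of states within distance $id$ from $s$ in the subgraph induced by $X$. Take the least $i\ge0$ with

$$
\operatorname{vol}(B_{i+1})\le(1+\eta)\operatorname{vol}(B_i).
$$

Since $(1+\eta)^{\nu^2}\ge2^\nu\ge\operatorname{vol}(S)$, we have $i<\nu^2$. Write $I^+=B_i$ and $O^+=B_{i+1}$. Define $I^-$ and $O^-$ in the same way from distances to $s$.

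A walk in $X$ of length at most $d$ can be split in two ways, with empty parts allowed. Split just before its first visit to $I^+$, it is a walk in $X\setminus I^+$ followed by a walk in $O^+$. Split just after its last visit to $I^-$, it is a walk in $O^-$ followed by a walk in $X\setminus I^-$.

The list for a set $Y$ is built recursively. Start with $X=Y$. While $X$ is nonempty, choose $s\in X$ and proceed as follows.

1. Suppose that the one of $O^+,O^-$ with smaller volume has volume at most $\operatorname{vol}(Y)/2$. Build its list recursively, and remove the corresponding set $I^\pm$ from $X$. In the case of $O^+$, place this list after everything subsequently produced from $X$. In the case of $O^-$, place it before.
2. Otherwise, produce in order the list for $X\setminus I^+$, the single set $O^+\cap O^-$, and the list for $O^+\setminus I^-$. Then stop.

The required list is the one for $Y=S$. Property (c) follows by induction from the two splittings. In case 2 the first splitting is applied to the whole walk and the second to its part in $O^+$. Any two states of $O^+\cap O^-$ are joined through $s$ by a walk of length at most $2\nu^2d=D$, which proves (a).

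In case 2 both $I^+$ and $I^-$ have volume greater than $\operatorname{vol}(Y)/4$. Every recursive call is therefore on a set of volume at most $\frac34\operatorname{vol}(Y)$, and the depth is $O(\nu)$. The sets removed in case 1 are disjoint, and $\operatorname{vol}(O^\pm\setminus I^\pm)\le\eta\operatorname{vol}(I^\pm)$. Hence the sets that one call outputs directly or passes to recursive calls have total volume at most $(1+2\eta)\operatorname{vol}(Y)$. As $(1+2\eta)^{O(\nu)}=O(1)$, this proves (b), and shows that each level of the recursion has volume $O(m)$.

Finally, run the two Dijkstra searches from $s$ with a common volume budget that doubles until one of them finishes. This finds the smaller of $O^\pm$ in time $O(\log m)$ times its volume. Case 2 occurs at most once per call and takes time $O(\operatorname{vol}(Y)\log m)$. Each level thus costs $O(m\log m)$. □

**3.2. One refinement step.** Fix an admissible $z\le3R$. It is used only in the analysis. Let $K$ be a positive integer, and measure returns in units of $h=R/K$. Put

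$$
w_a=\lceil c_a/h\rceil,\qquad F_a^t(p)=\max\{0,\;w_a+t+p\},\quad t\ge0.
$$

**Definition.** A function $v:S\to\{0,\dots,K\}$ is *safe* if $hv\ge z-2R$. It is *$t$-feasible* if $v(x)\le F_a^t(v(y))$ for every $a=(x,y)$. A *$t$-update* of $a$ is the assignment $v(x)\leftarrow\min\{v(x),F_a^t(v(y))\}$.

Updates preserve safety, because for safe $v$

$$
z(x)-2R\le\max\{0,\;c_a+z(y)-2R\}\le hF_a^t(v(y)). \tag{5}
$$

**Lemma 3.3.** *From a safe 3-feasible function $v_0$ one can compute, without knowing $z$, a safe 1-feasible function in $m(\log m)^{O(1)}$ operations.*

*Proof.* Retain only the arcs $a=(x,y)$ with $v_0(x)>0$, and give them the lengths

$$
\ell_a=w_a+v_0(y)-v_0(x)+3\ge0. \tag{6}
$$

These lengths stay fixed throughout the proof. Apply Lemma 3.2 to the retained graph with $D=K$, and call the sets $C_i$ *clusters*. Initialize $v=v_0$. The argument has three parts.

*(a) Clusters with negative cycles.* Apply Fact 3.1 to the retained arcs inside each cluster, with weights $\min\{\ell_a-3,3n\}\in[-3,3n]$. Truncation at $3n$ does not change which simple cycles are negative, and $\ell_a-3$ has the same cycle sums as $w_a$. If there is no negative cycle, adding $v_0$ to the resulting potential gives a function $\pi$ on the cluster with

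$$
\pi(x)\le w_a+\pi(y)\qquad\text{on its retained arcs}. \tag{7}
$$

If there is a negative cycle, set $v=0$ on the whole cluster.

We check that this is safe. Since $c_a\le hw_a$, the cycle has negative $c$-weight. If $z$ were positive all along it, summing (2) would give a contradiction. So $z$ vanishes at some state of the cluster.

From any state $x$ of the cluster, a walk of length at most $K$ leads to that state. Let $P$ be its initial part up to the first state $x'$ with $z(x')=0$. By (2) and (6),

$$
z(x)\le\sum_{a\in P}c_a\le h\sum_{a\in P}w_a\le h\Big(\sum_{a\in P}\ell_a+v_0(x)-v_0(x')\Big)\le2hK=2R.
$$

Thus $v(x)=0$ is safe.

*(b) Sweeps.* A *$t$-sweep* processes $C_r,\dots,C_1$ in this order, and then updates every retained arc once. To process $C_i$, first update every retained arc that starts in $C_i$. Then perform $t$-updates inside $C_i$ until $v(x)\le F_a^t(v(y))$ holds on all its retained arcs.

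The last step needs no work on a cluster that was set to zero. On any other cluster, (7) gives

$$
F_a^t(p)-\pi(x)\ge p-\pi(y).
$$

Dijkstra's method with keys $v(x)-\pi(x)$ therefore completes the step with one update per arc. This use of potentials with truncated costs is known from energy-constrained routing [17]. By Lemma 3.2(b), a sweep costs $O(m\log m)$ operations.

Let $x_0,\dots,x_k$ be a retained walk of length at most $d$, with arcs $a_1,\dots,a_k$. Let $p_k$ be the value of $v(x_k)$ before a sweep, and put $p_j=F^t_{a_{j+1}}(p_{j+1})$. With the indices of Lemma 3.2(c), we have $v(x_j)\le p_j$ once $C_{i_j}$ has been processed. This follows by downward induction on $j$. If $i_j<i_{j+1}$, use the initial updates of $C_{i_j}$. If $i_j=i_{j+1}$, use the inequalities that hold when its processing ends.

The final updates of the sweep extend this conclusion to a walk of length at most $d$ preceded by one arbitrary arc. Now cut a walk of length at most $6K=6\lambda d$ into such pieces, greedily from its end. Every piece except possibly the initial one has length greater than $d$. Consequently, $N=6\lambda+1$ sweeps turn $v$ into a function $v'$ with

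$$
v'(x)\le F_P^t(v(x'))\quad\text{for every retained walk $P$ from $x$ to $x'$ of length at most }6K. \tag{8}
$$

*(c) Two series of sweeps.* After (a), perform $N$ sweeps with $t=0$, obtaining $v_1$. Then perform $N$ sweeps with $t=1$, obtaining $v_2$. Both functions are safe by (5). Define

$$
\bar v(x)=\min_P F_P^1(v_1(x')),
$$

where $P$ ranges over all walks from $x$ in the original graph, including the empty walk, and $x'$ is the end of $P$. The function $\bar v$ is 1-feasible and $\bar v\le v_1$. Hence 1-updates never take $v$ below $\bar v$, and $v_2\ge\bar v$. It remains to prove $v_2\le\bar v$.

Fix $x_0$, and take a walk $x_0,\dots,x_k$ that attains $\bar v(x_0)$ with as few arcs as possible. Put $p_k=v_1(x_k)$ and $p_i=F^1_{a_{i+1}}(p_{i+1})$. Then

$$
0\le p_i<v_1(x_i)\le K\qquad(i<k), \tag{9}
$$

since otherwise the walk could be stopped at $x_i$. In particular $v_0(x_i)>0$ for $i<k$, so all its arcs are retained.

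Let $w(i,j)$ be the sum of $w_a$ from $x_i$ to $x_j$. Summing the inequalities $p_i\ge w_{a_{i+1}}+1+p_{i+1}$ gives

$$
w(i,j)\le(p_i+i)-(p_j+j),\qquad i\le j. \tag{10}
$$

By (6) and (10), the first $j$ arcs have length at most

$$
(K-j)+K+3j=2K+2j. \tag{11}
$$

Suppose that $k\ge2K$. Choose $i\in\{0,\dots,2K\}$ to minimize $p_i+i$. Then $i\le p_i+i\le p_0\le K$. By (10), $w(i,j)\le0$ for $i\le j\le2K$, and $w(i,2K)\le-K$.

The part $P'$ of the walk from $x_i$ to $x_{2K}$ has length at most $6K$, by (11). Applying (8) to the first series of sweeps, we obtain

$$
v_1(x_i)\le F^0_{P'}(K)=\max\Big\{\max_{i\le j<2K}w(i,j),\;w(i,2K)+K\Big\}=0.
$$

This contradicts (9), because $i\le K<k$.

Thus $k<2K$, and by (11) the whole walk has length at most $6K$. Applying (8) to the second series gives $v_2(x_0)\le\bar v(x_0)$. So $v_2=\bar v$ is 1-feasible.

The cover and the sweeps cost $O(m\log^3m)$ operations. The calls to Fact 3.1 are on graphs of total size $O(m)$, with weights of magnitude $O(n)$. □

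**3.3. Scaling and rounding.**

*Proof of Theorem 2.2.* For $K=1$ we have $h=R$ and $w_a\ge-1$. The constant function $v=1$ is then 1-feasible, and it is safe for every admissible $z\le3R$.

Suppose that $v$ is safe and 1-feasible for $K$. When $K$ is doubled, the new weights satisfy $w'_a\ge2w_a-1$. Hence $2v$ is safe and 3-feasible for $2K$, and Lemma 3.3 restores 1-feasibility. Repeat until $2h<1/(n+1)$, which takes $O(\log(2Rn))$ steps. The function $\tilde u=hv$ then satisfies

$$
0\le\tilde u\le R,\qquad\tilde u\ge z-2R,\qquad\tilde u(x)\le\max\{0,\;c_a+\tilde u(y)+2h\}.
$$

Choose $s\in\{0,\frac1{n+1},\dots,\frac n{n+1}\}$ so that none of the intervals $(\tilde u(y)+s,\;\tilde u(y)+s+2h]$ contains an integer. Each state $y$ excludes at most one value of $s$, so this can be done in $O(n)$ operations. Put $u=\lfloor\tilde u+s\rfloor$.

If $\tilde u(x)=0$, then $u(x)=0$. Otherwise, for every $a=(x,y)$,

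$$
u(x)\le c_a+\lfloor\tilde u(y)+s+2h\rfloor=c_a+u(y).
$$

So $u$ is admissible. Since $R$ and $z$ are integral, $z-2R\le u\le R$. The computation does not depend on $z$, which proves (3). □

## 4. Applications to problems with real returns

**4.1. Inexact evaluation and contraction models.** Conditions C1 and C2 make sense on any real interval. In that setting the operators need not be evaluated exactly. For a stationary policy $\mu$, let $T_\mu$ be the operator $T$ restricted to the arcs chosen by $\mu$.

**Theorem 4.1.** *Let $H_a:[0,1]\to[0,1]$ satisfy C1 and C2, and let $0<\delta\le\frac12$. Using $O(m\log(1/\delta))$ evaluations of accuracy $\delta/6$, and $m(\log(m/\delta))^{O(1)}$ operations, one can compute $J:S\to[0,1]$ and a policy $\mu$ such that*

$$
T_\mu J\le J\le TJ+\delta,\qquad J\ge Z\ \text{ for every subsolution }Z. \tag{12}
$$

*Proof.* Let $q=\lceil2/\delta\rceil$ and $\phi_a(k)=qH_a(k/q)$. One evaluation determines $\phi_a(k)$ to within $\frac12$. It therefore yields an integer in $[\phi_a(k),\phi_a(k)+2]\cap[0,q]$.

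We make these answers consistent as they are requested. Write $t^+=\max\{t,0\}$. Define $\hat H_a(k)$ as the point nearest to that integer in

$$
\Big[\max_j\big(\hat H_a(j)-(j-k)^+\big),\ \min_j\big(\hat H_a(j)+(k-j)^+\big)\Big],
$$

where $j$ ranges over the arguments already requested for $a$. For the first request there is no restriction.

Inductively, the earlier answers satisfy $\hat H_a(j)-\hat H_a(j')\le(j-j')^+$ and $\phi_a\le\hat H_a\le\phi_a+2$. The interval is therefore nonempty. Its lower end is at most $\min\{q,\phi_a(k)+2\}$, and its upper end is at least $\phi_a(k)$. So both properties persist. The same rule extends the answers to operators on $\{0,\dots,q\}$ that satisfy C1 and C2.

Run the algorithm of Theorem 2.1 on these answers, obtaining $\hat J$. Let $\mu$ attain the minima in its fixed-point equation, and put $J=\hat J/q$. The bounds $\phi_a\le\hat H_a\le\phi_a+2$ give the first part of (12). If $Z$ is a subsolution, then $\lceil qZ\rceil$ is a subsolution for $\hat H$, which gives the second part. □

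**Corollary 4.2.** *Let each $H_a:\mathbb R\to\mathbb R$ be nondecreasing and $\gamma$-Lipschitz, with $|H_a(0)|\le W$, where $\gamma<1$ and $W$ are given. Let $J^*$ be the unique fixed point of $T$. For $0<\varepsilon\le W$, put*

$$
\kappa=\log\frac{2W}{\varepsilon(1-\gamma)}.
$$

*A function within $\varepsilon$ of $J^*$, and a stationary policy that is $\varepsilon$-optimal from every state, can be computed deterministically with $O(m\kappa)$ evaluations of accuracy $\varepsilon(1-\gamma)/6$ and $m(\kappa+\log m)^{O(1)}$ operations.*

*Proof.* Every $H_a$ maps $[-B,B]$ into itself, where $B=W/(1-\gamma)$. Rescale this interval to $[0,1]$ and apply Theorem 4.1, with tolerance $\varepsilon(1-\gamma)$ in the original units. Then

$$
0\le J-J^*\le\gamma\|J-J^*\|_\infty+\varepsilon(1-\gamma),
$$

so $\|J-J^*\|_\infty\le\varepsilon$. Since $T_\mu J\le J$, the cost $\lim_kT_\mu^kJ$ of $\mu$ is at most $J$. □

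Examples are the operators $c_a+\gamma_ap$ with $0\le\gamma_a\le\gamma$, the operators $c_a+\psi_a(p)$ with nondecreasing $\gamma$-Lipschitz discount functions $\psi_a$, and the discounted minimax operators $\max\{c_a,\gamma p\}$.

**4.2. Concave operators.** An operator of large slope may still be nonexpansive in logarithmic coordinates. This change of variable underlies the use of Thompson's metric in recursive utility [18]. The next result applies, in particular, to all nonnegative nondecreasing concave operators.

**Corollary 4.3.** *Let each $\varphi_a:[0,1]\to[0,\infty)$ be nondecreasing, with $\varphi_a(p)/p$ nonincreasing on $(0,1]$, and let $0<\delta\le\frac12$. With $O(m\log(1/\delta))$ evaluations of accuracy $\Theta(\delta^2)$, and $m(\log(m/\delta))^{O(1)}$ operations, one can compute $Y:S\to[\delta/4,1]$ such that:*

*(a) $Y(x)\le\varphi_a(Y(y))+\delta$ for every $a=(x,y)$;*

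*(b) $Y\ge Z$ for every $Z:S\to[0,1]$ that satisfies $Z(x)\le\varphi_a(Z(y))$ on all arcs.*

*Proof.* Put $\theta=\delta/4$. On $[\ln\theta,0]$, the operators

$$
G_a(s)=\ln\max\{\theta,\min\{1,\varphi_a(e^s)\}\}
$$

satisfy C1 and C2. Apply Theorem 4.1, rescaled to this interval, with tolerance $\ln(1+\theta)$. The result $J$ satisfies $e^{J(x)}\le\varphi_a(e^{J(y)})+2\theta$.

For $Z$ as in (b), the function $\ln\max\{Z,\theta\}$ is a subsolution for $G$, so $e^J\ge Z$. Take for $Y$ a numerical approximation with $e^J\le Y\le\min\{1,e^J+2\theta\}$. □

**4.3. A backward-forward solution of two-variable inequalities.** Reversing the arcs turns a cost-to-go problem into a cost-to-arrive problem. By alternating the two directions we can handle linear inequalities with arbitrary slopes and signs, for which no subsolution is known at the outset.

**Theorem 4.4.** *Let $0<\varepsilon\le\frac12$. Consider $m$ linear inequalities in $n$ real variables, each involving at most two variables, with coefficients of magnitude at most 1 and rational data of $O(\log((m+n)/\varepsilon))$ bits. In $(m+n)(\log((m+n)/\varepsilon))^{O(1)}$ operations, a deterministic algorithm either finds a point that violates no inequality by more than $\varepsilon$, or correctly reports that there is no solution in $[-1,1]^n$.*

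*Proof.* We first use a standard doubling of variables (see [19]). Write the variables as $\xi_1,\dots,\xi_n$, put $\xi_{-i}=-\xi_i$, and adjoin the inequalities $\xi_{\pm i}\le1$. Every inequality now has the form $\alpha\xi_i+\beta\xi_j\le r$, with $\alpha,\beta\in[0,1]$ and signed indices. Replace it by

$$
\alpha X(i)\le r+\beta X(-j),\qquad\beta X(j)\le r+\alpha X(-i),
$$

in $2n$ independent variables. A solution in the cube gives a solution of the new system. Conversely, if $X$ violates no new inequality by more than $t$, then $\xi_i=(X(i)-X(-i))/2$ has the same property for the original system.

Write the new system as

$$
\sigma_a(X):=r_a+\beta_aX(y)-\alpha_aX(x)\ge0,\qquad a=(x,y).
$$

Call $X$ a *$t$-solution* if $\sigma_a(X)\ge-t$ for all $a$. The $t$-solutions satisfy $|X|\le1+t$, and they are closed under the pointwise minimum. Assume that an exact solution $X^*$ exists. Then $X=0$ is a 2-solution. We show how to turn a $t$-solution $X$, with $t\le2$, into a $(7t/8)$-solution.

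Let $\delta=t/16$. Consider any system

$$
\alpha'_aY(x)\le s_a+\beta'_aY(y),\qquad0\le Y\le10,
$$

with nonnegative data and $\alpha'_a\le\Lambda$, where $\Lambda\ge1$. Discard the inequalities with $\alpha'_a=0$, divide the others by $\alpha'_a$, and apply Corollary 4.3 to $Y/10$ with tolerance $\delta/(10\Lambda)$. A state left without arcs is given a loop with constant operator 1. We obtain a function $Y\ge\delta/(4\Lambda)$ that dominates every solution and violates no inequality by more than $\delta$. This construction is used three times.

*Forward step.* Apply it, with arcs reversed, to $\sigma_a(X-Y)\ge-t$, and put $X_1=X-Y$. Then $X_1$ is a $(t+\delta)$-solution. Since $\min\{X,X^*\}$ is a $t$-solution, we have $Y\ge(X-X^*)^+$, and so $X_1\le X^*$.

*First backward step.* Apply it to $\sigma_a(X_1+Y)\ge-(t+\delta)$, and call the result $\rho$. Then $X_1+\rho$ is a $(t+2\delta)$-solution, $\rho\ge X^*-X_1$, and $\rho\ge t/64$.

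*Second backward step.* Apply it, with $\Lambda=33$, to

$$
\sigma_a(X_1+Y)\ge-(t+\delta)+\frac t2\,\frac{Y(x)}{\rho(x)},\qquad a=(x,y). \tag{13}
$$

The function $Y_0=(X^*-X_1+\rho)/2$ lies between $\rho/2$ and $\rho$. It solves (13), because

$$
\sigma_a(X_1+Y_0)=\tfrac12\sigma_a(X^*)+\tfrac12\sigma_a(X_1+\rho)\ge-\tfrac t2-\delta.
$$

The computed $Y$ therefore satisfies $Y\ge\rho/2$, and hence

$$
\sigma_a(X_1+Y)\ge-t-2\delta+\tfrac t4=-\tfrac78t.
$$

After $O(\log(1/\varepsilon))$ repetitions we have $t\le\varepsilon$. The outputs of Corollary 4.3 can be taken dyadic with $O(\log(1/\varepsilon))$ bits, so all numbers stay short. After each step the algorithm checks that the current point is a solution to the accuracy asserted above. If a check fails, then $X^*$ does not exist. □

## 5. Limits of the model

We close by showing that the number of evaluations in Theorem 2.1 is optimal for sparse problems, and that C2 cannot be replaced by a Lipschitz bound of 2.

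**Theorem 5.1.** *For deterministic algorithms that compute $J^*$, the following hold in the worst case.*

*(a) Under C1 and C2, with $m=n$, at least $m\log_2(q+1)$ evaluations are needed.*

*(b) If C2 is weakened to $H_a(p+k)\le H_a(p)+2k$, at least $mq$ evaluations are needed, even with one state.*

*Proof.* (a) Give each state $x$ one loop, whose operator equals $p$ for $p\le\theta_x$ and $p-1$ for $p>\theta_x$. Conditions C1 and C2 hold, and $J^*(x)=\theta_x$. There are $(q+1)^m$ possible answers, and each evaluation has at most two outcomes.

(b) Take $m$ loops at one state, with $H_a(0)=0$ and $H_a(p)\in\{p-1,p\}$ for $p\ge1$. Every such choice satisfies C1 and the weakened condition. Moreover, $J^*=0$ exactly when, for every $p\ge1$, some arc has $H_a(p)=p-1$.

An adversary answers $p$ to each evaluation at $p\ge1$, except that it answers $p-1$ for the last arc to be evaluated at that argument. Until all $mq$ pairs have been evaluated, both $J^*=0$ and $J^*>0$ are consistent with its answers. □

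Two questions remain open. One is whether affine operators admit a nearly linear bound that is strongly polynomial. The other concerns stochastic transitions. There $T$ no longer commutes with the pointwise minimum, and one evaluation of an action does not yield the pair of additive bounds used in §2.
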